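\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\dom}{\operatorname{dom}}

\title{An Accelerated Proximal Gradient Method for Set Optimization Problems with Set-Valued Maps of Finite Cardinality:\\ Optimal Rates and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the minimization, under the lower set-less relation, of a set-valued map given by $p$ vector-valued functions, each having a smooth part and a convex part. Raushan, Ghosh, Anshika and Vetrivel proved the rate $\mathcal O(1/\sqrt k)$ for the stationarity residual of two proximal gradient methods, and left the convex and strongly convex cases open. We give a descent method that retains this rate under their hypotheses and is faster when the smooth parts are convex. Its rate is then $\mathcal O(1/k)$, it is $\mathcal O(1/k^2)$ if the level set is also bounded, and it is linear under strong convexity. These orders are optimal, and no regularity of the solutions is needed. A new method is necessary: on strongly convex problems with three functions of two variables, the exponent $1/2$ is sharp for both earlier methods. The constants in the faster rates may grow exponentially with $p$, and we show that no deterministic first-order descent method avoids exponential growth.
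\end{abstract}

\section{Introduction}

In set optimization, a decision is judged by a whole set of outcomes. Such models arise, for example, from vector optimization problems with uncertain data \cite{KTZ,BQT}. In the set approach, two decisions are compared through a relation between their outcome sets. Let $C\subset\R^m$ be a closed, convex, pointed and solid cone. The lower set-less relations are
\[
U\preceq^\ell V\iff V\subseteq U+C,\qquad U\prec^\ell V\iff V\subseteq U+\operatorname{int}(C).
\]
We study the problem
\begin{equation}\tag{$\mathrm{SOP}_\ell$}\label{sop}
\preceq^\ell\text{-}\min\ H(x):=\{h^1(x),\dots,h^p(x)\},\qquad h^j=f^j+g^j,
\end{equation}
where each $f^j:\R^n\to\R^m$ is smooth and each $g^j:\R^n\to\R^m\cup\{+\infty_C\}$ is proper, closed and $C$-convex.

For $g^j=0$, Bouza, Quintana and Tammer \cite{BQT} introduced a steepest descent method. Quasi-Newton \cite{QN}, conjugate gradient \cite{CG,HZCG} and trust-region \cite{TR} methods followed. The analyses in \cite{BQT,QN} assume that the limit point is regular. Raushan, Ghosh, Anshika and Vetrivel \cite{RGAV} treated the composite problem by proximal gradient methods with and without line search. Their complexity results \cite[Theorems 5.3 and 5.4]{RGAV} bound the best value of a stationarity measure $|\Theta_l|$ after $k$ iterations by $\mathcal O(1/k)$. This gives the rate $\mathcal O(1/\sqrt k)$ for the residual $\|v_l\|$. They propose the convex and strongly convex cases for further study. We know of no better global rate for \eqref{sop} in either case.

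More is known when $p=1$. Convex rates and acceleration for multiobjective problems are due to Tanabe, Fukuda and Yamashita \cite{TFY1,TFY2}. For scalar problems, Lan, Ouyang and Zhang \cite{LOZ} obtain small gradients at the optimal convex and strongly convex rates, and also treat weakly convex functions. These results do not carry over directly to $p>1$. Even for convex $h^j$, the problem \eqref{sop} is nonconvex, and a function may increase while it is dominated and later become minimal again.

The contributions of this work are the following.
\begin{itemize}
\item We give a descent method, Algorithm~\ref{alg:main}, whose best residual after $k$ evaluations of the smooth parts satisfies the bounds below (Theorem~\ref{thm:main}). Here the constants depend on the problem, including $p$.
\begin{center}
\begin{tabular}{lcc}
\hline
Smooth parts $f^j$ & Rate in \cite{RGAV} & Algorithm~\ref{alg:main}\\
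\hline
nonconvex & $k^{-1/2}$ & $k^{-1/2}$\\
convex & $k^{-1/2}$ & $k^{-1}$\\
convex, with bounded level set & $k^{-1/2}$ & $k^{-2}$\\
strongly convex, with known modulus & $k^{-1/2}$ & $\exp(-ck)$\\
\hline
\end{tabular}
\end{center}
The method need not be told whether the problem is convex. A bound for weakly convex $f^j$ connects the first two rows.

\item We show that the exponent in the middle column cannot be improved for the methods of \cite{RGAV}, even in the last row and with $n=m=2$, $p=3$ (Theorem~\ref{thm:slow}).

\item The faster bounds contain a combinatorial quantity $N\le p^p$. We reduce smooth nonconvex minimization in fixed dimension to strongly convex instances of \eqref{sop} with logarithmically many functions (Theorem~\ref{thm:red}). It follows that a factor exponential in $p$ is unavoidable (Corollary~\ref{cor:exp}).
\end{itemize}

Several tools are borrowed. Max--min scalarizations of set relations appear in \cite{HR}. Our inner solver is a standard accelerated scheme for minimax problems \cite{Nes,GN}. The idea of accumulating proximal terms with growing weights is due to Allen-Zhu \cite{AZ} and to Lan, Ouyang and Zhang \cite{LOZ}. Their regularized problems are convex, whereas ours are not. We therefore use a comparison argument in the spirit of the Borwein--Preiss principle \cite{BP}. The reduction uses Yarotsky's approximation of the square by repeated folding \cite{Yar}, which was put in disjunctive form in \cite{BHH}.

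Section~\ref{sec:pre} fixes the notation and hypotheses. Section~\ref{sec:merit} relates a merit function to the stationarity measure. The method is described in Section~\ref{sec:method} and analyzed in Section~\ref{sec:conv}. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:end} lists open questions.

\section{Preliminaries and terminologies}\label{sec:pre}

We mostly keep the notation of \cite{RGAV}.
\begin{itemize}
\item $[p]:=\{1,\dots,p\}$, $t_+:=\max\{t,0\}$, $t_-:=(-t)_+$ and $\ln_+t:=(\ln t)_+$. Norms are Euclidean or spectral.
\item $w\preceq_Cw'$ means $w'-w\in C$, and $\mathcal Z$ is the set of unit vectors of the dual cone $C^*$.
\item Infinite values are omitted from $H(x)$, and $\dom H:=\{x\mid H(x)\ne\emptyset\}$.
\item $\mathcal M(x)$ is the set of $\preceq_C$-minimal elements of $H(x)$, and $\omega(x):=|\mathcal M(x)|$.
\item $P_x:=\prod_{u\in\mathcal M(x)}\{j\in[p]\mid h^j(x)=u\}$ is the partition set of \cite{BQT}.
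\item $x^0\in\dom H$ is the initial point, and $\mathcal L:=\{x\mid H(x)\preceq^\ell H(x^0)\}$.
\end{itemize}
Since $H(x)$ is finite, it has the domination property $H(x)\subseteq\mathcal M(x)+C$.

Let $\phi(w):=\max_{z\in\mathcal Z}z^\top w$ and $\phi(+\infty_C):=+\infty$. On $\R^m$ this function is sublinear, continuous and $\preceq_C$-monotone. It satisfies $\{\phi\le0\}=-C$ and $\{\phi<0\}=-\operatorname{int}(C)$; see \cite[Lemma 2.1]{RGAV}.

Closedness of $g^j$ means that $\{(x,w)\mid g^j(x)\preceq_Cw\}$ is closed. It makes $\phi(b(\cdot)+g^j(\cdot))$ lower semicontinuous for every continuous $b$. Indeed, suppose this function is at most $c$ along $x_i\to x$. For each $z\in\mathcal Z$, the numbers $z^\top g^j(x_i)$ are then bounded above. They are bounded below because a proper convex function has an affine minorant. As $\mathcal Z$ spans $\R^m$, the sequence $g^j(x_i)$ has a cluster point $w$, and $g^j(x)\preceq_Cw$ gives the claim. In particular, the strongly convex subproblems below all have solutions.

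We use the hypotheses of \cite[Theorem 5.4]{RGAV} throughout.

\begin{assumption}\label{ass}
(a) Every $\nabla f^j$ is $L$-Lipschitz, and a positive number $l\ge L$ is given.
(b) For every sequence $\{y^k\}\subset\mathcal L$ with $H(y^{k+1})\preceq^\ell H(y^k)$ for all $k$, there is a bounded set $U$ with $U\preceq^\ell H(y^k)$ for all $k$.
\end{assumption}

Let $\beta\in[0,L]$ be the least nonnegative number such that $z^\top f^j+\frac\beta2\|\cdot\|^2$ is convex for all $z\in\mathcal Z$ and $j\in[p]$. Thus $\beta=0$ exactly when all $f^j$ are $C$-convex. The method does not use $\beta$. It takes an input $\nu\ge0$, which is either $0$ or a common modulus of strong convexity of the functions $z^\top f^j$. If $\nu>0$, then $\beta=0$. In all cases $\nu\le l$ and
\begin{equation}\label{eq:curv}
\tfrac{\nu-\beta}2\|w-y\|^2\le z^\top\big(f^j(w)-f^j(y)-\nabla f^j(y)^\top(w-y)\big)\le\tfrac l2\|w-y\|^2\qquad(z\in\mathcal Z).
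\end{equation}

For $x\in\dom H$, the direction problem of \cite{RGAV} is
\begin{equation}\label{eq:theta}
\Theta_l(x):=\min_{(a,v)\in P_x\times\R^n}\Big\{\max_{i\in[\omega(x)]}\phi\big(\nabla f^{a_i}(x)^\top v+g^{a_i}(x+v)-g^{a_i}(x)\big)+\frac l2\|v\|^2\Big\}.
\end{equation}
We fix a solution $(a(x),v_l(x))$. The point $x$ is stationary when $\Theta_l(x)=0$; see \cite[Theorem 3.1]{RGAV}. For fixed $a$, the objective is $l$-strongly convex and vanishes at $v=0$. Hence $\Theta_l(x)\le0$ and
\begin{equation}\label{eq:v}
l\|v_l(x)\|^2\le2|\Theta_l(x)|.
\end{equation}

\begin{definition}
An \emph{$\epsilon$-solution} is a point $x\in\mathcal L$ with $|\Theta_l(x)|\le\epsilon$. An \emph{oracle call} returns the values and Jacobians of $f^1,\dots,f^p$ at one point.
\end{definition}

Every descent method produces points of $\mathcal L$. As in \cite{RGAV}, the $g^j$ are known and proximal subproblems are solved exactly. Our method solves at most one subproblem per oracle call.

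\section{Merit function and descent property}\label{sec:merit}

We measure progress against a fixed point $x\in\dom H$, called the \emph{anchor}. An \emph{assignment} at $x$ is a map $\sigma:\mathcal M(x)\to[p]$. It specifies which function is to dominate each minimal element of $H(x)$. Put
\[
\Psi_x^\sigma(y):=\max_{u\in\mathcal M(x)}\phi\big(h^{\sigma(u)}(y)-u\big),\qquad
\Psi_x(y):=\min_\sigma\Psi^\sigma_x(y)=\max_{u\in\mathcal M(x)}\min_{j\in[p]}\phi\big(h^j(y)-u\big).
\]
For $y\in\dom H$, let $\sigma_{x,y}$ be an assignment that sends each $u$ to a component $j$ of $a(y)$ with the least value of $\phi(h^j(y)-u)$.

\begin{lemma}\label{lem:merit}
Let $x,y,w\in\dom H$.
\begin{enumerate}[(i)]
\item $\Psi_x(x)=0$. Moreover, $H(y)\preceq^\ell H(x)$ if and only if $\Psi_x(y)\le0$, and $H(y)\prec^\ell H(x)$ if and only if $\Psi_x(y)<0$.
\item $\Psi_x(w)\le\Psi_x(y)+\Psi_y(w)$.
\item For $\sigma=\sigma_{x,y}$, we have $\Psi_x^\sigma(y)=\Psi_x(y)$ and $\Psi_x^\sigma(y+v_l(y))\le\Psi_x(y)+\Theta_l(y)$.
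\item The number $\Delta:=-\inf_y\Psi_{x^0}(y)$ is finite.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The equivalences follow from the domination property and the descriptions of $-C$ and $-\operatorname{int}(C)$ by $\phi$. A minimal element of $H(x)$ is not strictly dominated in $H(x)$, so $\Psi_x(x)=0$.

(ii) Let $u\in\mathcal M(x)$. By domination and monotonicity, some $u'\in\mathcal M(y)$ satisfies $\phi(u'-u)\le\Psi_x(y)$. Some $j$ satisfies $\phi(h^j(w)-u')\le\Psi_y(w)$. Add these inequalities and use subadditivity.

(iii) The components of $a(y)$ represent all of $\mathcal M(y)$, so one of them attains $\min_j\phi(h^j(y)-u)$. This gives the equality. For each component $j$ of $a(y)$, \eqref{eq:curv} and \eqref{eq:theta} give $\phi(h^j(y+v_l(y))-h^j(y))\le\Theta_l(y)$. Subadditivity gives the inequality.

(iv) Suppose $\inf\Psi_{x^0}=-\infty$. By (ii), $\inf\Psi_y=-\infty$ for every $y\in\dom H$. Starting at $y^0=x^0$, choose $y^{k+1}$ with $\Psi_{y^k}(y^{k+1})\le-1$. The sets $H(y^k)$ decrease, and $\Psi_{x^0}(y^k)\le-k$. Hence $\min_j\phi(h^j(y^k))\to-\infty$, contrary to Assumption~\ref{ass}(b).
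\end{proof}

With $\xi(U):=\inf_U\phi$, subadditivity also gives $\Delta\le\xi(H(x^0))-\inf_{\mathcal L}\xi\circ H$. Thus $\Delta$ plays the role of the initial gap $\mathcal C_2$ in \cite[Theorem 5.4]{RGAV}.

\section{Accelerated proximal gradient method}\label{sec:method}

The methods of \cite{RGAV} in effect change the anchor at every step. We keep it fixed for many steps and approximately minimize a regularization of $\Psi_x$. Assignments are generated only when they are needed.

\subsection{Accelerated steps for one assignment}

Let $\Psi_x^\sigma$ be proper, and let $r$ be a quadratic function with Hessian $\Lambda I$, where $0\le\Lambda\le l$. Put $F:=\Psi_x^\sigma+r$ and
\[
\widehat F(w;y):=\max_{u\in\mathcal M(x)}\phi\big(f^{\sigma(u)}(y)+\nabla f^{\sigma(u)}(y)^\top(w-y)+g^{\sigma(u)}(w)-u\big)+r(y)+\nabla r(y)^\top(w-y).
\]
This model is convex in $w$ and has the same domain as $F$. Given $\gamma\in(0,l]$ and a point $w_0=\hat w_0$, set $A_0=0$. For $t\ge0$, let $\alpha_t>0$ solve $2l\alpha_t^2=(A_t+\alpha_t)(1+\gamma A_t)$, and set
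\begin{equation}\label{eq:acc}
\begin{aligned}
A_{t+1}&=A_t+\alpha_t,\qquad \bar w_t=(A_tw_t+\alpha_t\hat w_t)/A_{t+1},\\
\hat w_{t+1}&=\arg\min_w\Big\{\alpha_t\widehat F(w;\bar w_t)+\tfrac{\alpha_t\gamma}2\|w-\bar w_t\|^2+\tfrac{1+\gamma A_t}2\|w-\hat w_t\|^2\Big\},\\
w_{t+1}&=(A_tw_t+\alpha_t\hat w_{t+1})/A_{t+1}.
\end{aligned}
\end{equation}
Each step uses one oracle call and one convex subproblem, of the same kind as \eqref{eq:theta} for a single $a$. For $t\ge1$, the value $F(w_t)$ is finite. The next estimate is standard \cite{Nes,GN}; we include its proof for the present model.

\begin{lemma}\label{lem:acc}
For $B>0$, the inequality $A_t\ge B$ holds after at most $3\sqrt{l/\gamma}\,(2+\ln_+(\gamma B))$ steps. If $\gamma\le\nu-\beta+\Lambda$, then
\[
F(w_t)\le F(w)+\frac{\|w-w_0\|^2}{2A_t}\qquad\text{for all }w\in\R^n,\ t\ge1.
\]
\end{lemma}

\begin{proof}
From $2l\alpha_t^2\ge A_{t+1}$ we get $\sqrt{A_{t+1}}-\sqrt{A_t}\ge1/\sqrt{8l}$. So $A_t\ge1/\gamma$ once $t\ge\sqrt{8l/\gamma}$. From $2l\alpha_t^2\ge\gamma A_t^2$ we get $A_{t+1}\ge(1+\sqrt{\gamma/(2l)})A_t\ge\exp(\sqrt{\gamma/(8l)})A_t$. The first claim follows.

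If $\gamma\le\nu-\beta+\Lambda$, then \eqref{eq:curv} gives
\[
\widehat F(w;y)+\tfrac\gamma2\|w-y\|^2\le F(w)\le\widehat F(w;y)+l\|w-y\|^2.
\]
Let $Q_t$ be the function minimized in \eqref{eq:acc}. It is $(1+\gamma A_{t+1})$-strongly convex. Since $w_{t+1}-\bar w_t=\alpha_t(\hat w_{t+1}-\hat w_t)/A_{t+1}$, we obtain
\begin{align*}
A_{t+1}F(w_{t+1})&\le A_t\widehat F(w_t;\bar w_t)+\alpha_t\widehat F(\hat w_{t+1};\bar w_t)+\tfrac{1+\gamma A_t}2\|\hat w_{t+1}-\hat w_t\|^2\\
&\le A_tF(w_t)+Q_t(\hat w_{t+1})\\
&\le A_tF(w_t)+\alpha_tF(w)+\tfrac{1+\gamma A_t}2\|w-\hat w_t\|^2-\tfrac{1+\gamma A_{t+1}}2\|w-\hat w_{t+1}\|^2,
\end{align*}
where terms multiplied by $A_0=0$ are omitted. Summation completes the proof.
\end{proof}

\subsection{A long step with a fixed anchor}

The long step has two positive integer parameters: $T$ controls its length, and $M$ caps the number of assignments. Let $S$ be the largest integer with $(2M)^{S-1}\le T$. Put $\vartheta:=T\sqrt{\nu/l}$ and $\bar\lambda_s:=\frac l{4T^2}(2M)^{2(s-1)}$. Define
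\begin{gather*}
\lambda_1:=\bar\lambda_1\exp(-\vartheta),\qquad\lambda_s:=\bar\lambda_s\quad(2\le s\le S),\qquad\lambda_{S+1}:=l,\\
\gamma_1:=\max\{\nu,\lambda_1/2\},\qquad\gamma_s:=\lambda_s/2\quad(2\le s\le S),\qquad B_s:=4\lambda_{s+1}/\lambda_s^2.
\end{gather*}
The choice of $S$ gives
\begin{equation}\label{eq:sched}
4\lambda_s\le\lambda_{s+1}\le16M^2\bar\lambda_s\quad(s\in[S]),\qquad\lambda_1+\dots+\lambda_S\le l/3.
\end{equation}

\begin{algorithm}[H]
\caption{Long step from the anchor $x$ with parameters $T$ and $M$}\label{alg:long}
\textbf{Step 0}. Set $W:=\{\sigma_{x,x}\}$ and $y_0:=x$.\smallskip

\textbf{Step 1}. For $s=1,\dots,S$, do the following. Put $r_s(w):=\sum_{i=1}^s\frac{\lambda_i}2\|w-y_{i-1}\|^2$. For each $\sigma\in W$, run \eqref{eq:acc} on $\Psi_x^\sigma+r_s$ from $y_{s-1}$, with $\gamma=\gamma_s$, until $A_t\ge B_s$. Call the result $w_s^\sigma$. Set $y_s:=w_s^\sigma$ for a $\sigma\in W$ that minimizes $(\Psi_x^\sigma+r_s)(w_s^\sigma)$. The points $w_1^\sigma$ do not depend on $W$ and are computed only once.\smallskip

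\textbf{Step 2}. Solve \eqref{eq:theta} at $y:=y_S$. If $\sigma_{x,y}\in W$, return $y$.\smallskip

\textbf{Step 3}. If $|W|=M$, report \emph{overflow}. Otherwise, add $\sigma_{x,y}$ to $W$ and go to Step 1.
\end{algorithm}

By Lemma~\ref{lem:merit}(iii), $\Psi_x^\sigma$ is proper for every $\sigma\in W$. Hence $y_S\in\dom H$. Step 1 is executed at most $M$ times. Therefore Algorithm~\ref{alg:long} is well defined for every value of $\beta$.

\begin{proposition}\label{prop:cost}
Algorithm~\ref{alg:long} makes $\mathcal O(MT\log_2(2M))$ oracle calls, with an absolute constant.
\end{proposition}

\begin{proof}
We apply the first claim of Lemma~\ref{lem:acc}. Evaluating the result of a run adds one call to that run.

For $s\ge2$, we have $\sqrt{l/\gamma_s}=\sqrt8\,T(2M)^{1-s}$ and $\gamma_sB_s\le32M^2$. There are at most $M^2$ runs for each such $s$, and $\sum_{s\ge2}(2M)^{1-s}\le1/M$. Together these runs cost $\mathcal O(MT\log_2(2M))$.

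For $s=1$, there are at most $M$ runs. Since $\nu=4\vartheta^2\bar\lambda_1$,
\[
\tfrac17(1+\vartheta)^2\le\gamma_1/\bar\lambda_1=\max\{4\vartheta^2,\tfrac12\exp(-\vartheta)\}\le4\exp(2\vartheta).
\]
The lower bound is checked separately for $\vartheta\le1/4$ and $\vartheta\ge1/4$. Thus $\sqrt{l/\gamma_1}\le2\sqrt7\,T/(1+\vartheta)$, and \eqref{eq:sched} gives $\gamma_1B_1\le256M^2\exp(4\vartheta)$. Each run therefore costs $\mathcal O(T\log_2(2M))$. Steps 0 and 2 add at most $M+1$ calls.
\end{proof}

The next result is the main estimate. Its proof does not require the regularized merit functions to be convex or to have unique minimizers.

\begin{proposition}\label{prop:key}
Suppose that $\beta\le\lambda_1/2$ and that Algorithm~\ref{alg:long} returns a point $y$. Then
\begin{equation}\label{eq:test}
\Psi_x(y)\le-\frac{\lambda_1}2\|y-x\|^2\qquad\text{and}\qquad|\Theta_l(y)|\le\frac{22\lambda_1^2}l\|y-x\|^2.
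\end{equation}
\end{proposition}

\begin{proof}
Consider the last execution of Step 1. Put $\Psi^W:=\min_{\sigma\in W}\Psi_x^\sigma$ and $F_s:=\Psi^W+r_s$, with $F_0:=\Psi^W$. We have $\gamma_s\le\nu-\beta+\lambda_s$, so Lemma~\ref{lem:acc} applies to every run. Taking the minimum over $\sigma\in W$ gives
\begin{equation}\label{eq:stage}
F_s(y_s)\le F_s(w)+\frac{\lambda_s^2}{8\lambda_{s+1}}\|w-y_{s-1}\|^2\qquad(w\in\R^n,\ s\in[S]).
\end{equation}
The choice $w=y_{s-1}$ yields $F_s(y_s)\le F_{s-1}(y_{s-1})$. Since $\sigma_{x,x}\in W$,
\begin{equation}\label{eq:chain}
F_S(y)\le F_s(y_s)\le F_0(x)=0\qquad(s\in[S]).
\end{equation}
As $\Psi_x\le\Psi^W$, this proves the first inequality in \eqref{eq:test}.

Put $d_s:=\lambda_s\|y-y_{s-1}\|$. We now use the final point $y$ as the comparison point in every earlier stage. For $s<S$, \eqref{eq:chain} and \eqref{eq:stage} give
\[
F_s(y)+\frac{d_{s+1}^2}{2\lambda_{s+1}}=F_{s+1}(y)\le F_S(y)\le F_s(y_s)\le F_s(y)+\frac{d_s^2}{8\lambda_{s+1}}.
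\]
Hence $d_{s+1}\le d_s/2$, and so $\|\nabla r_S(y)\|\le\sum_sd_s\le2d_1$.

Let $v:=v_l(y)$. Since $\sigma_{x,y}\in W$, Lemma~\ref{lem:merit}(iii) gives $|\Theta_l(y)|\le\Psi^W(y)-\Psi^W(y+v)$. Apply \eqref{eq:stage} with $s=S$ and $w=y+v$. Using \eqref{eq:sched}, we get
\begin{align*}
|\Theta_l(y)|&\le r_S(y+v)-r_S(y)+\frac{\lambda_S^2}{8l}\|y+v-y_{S-1}\|^2\\
&\le2d_1\|v\|+\frac l6\|v\|^2+\frac{d_S^2}{4l}+\frac l{64}\|v\|^2
\le\frac{33d_1^2}{4l}+\Big(\frac18+\frac16+\frac1{64}\Big)l\|v\|^2.
\end{align*}
By \eqref{eq:v}, the last term is at most $\frac58|\Theta_l(y)|$. Therefore $|\Theta_l(y)|\le22d_1^2/l$.
\end{proof}

\subsection{The complete method}

Both inequalities in \eqref{eq:test} can be checked, which lets us adjust $T$ without knowing $\beta$. Each long step is preceded by a comparable number of the plain steps of \cite[Algorithm 2]{RGAV}. These preserve the nonconvex bound when long steps fail.

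\begin{algorithm}[H]
\caption{An accelerated proximal gradient method for \eqref{sop}}\label{alg:main}
\textbf{Step 0}. Take $x^0$, $l$, $\nu$ and a tolerance $\epsilon>0$. Set $k:=0$ and $T:=M:=1$. At every iterate $x^k$, including $x^0$, solve \eqref{eq:theta} and stop if $|\Theta_l(x^k)|\le\epsilon$.\smallskip

\textbf{Step 1}. Repeat $MT\log_2(2M)$ times: $x^{k+1}:=x^k+v_l(x^k)$ and $k:=k+1$.\smallskip

\textbf{Step 2}. Call Algorithm~\ref{alg:long} with anchor $x=x^k$ and parameters $T$ and $M$.\smallskip

\textbf{Step 3}. On overflow, set $M:=2M$. If a point $y$ satisfying \eqref{eq:test} is returned, \emph{accept} it: set $x^{k+1}:=y$, $k:=k+1$ and $T:=2T$. If any other point is returned, \emph{reject} it and set $T:=\max\{1,T/2\}$. Go to Step 1.
\end{algorithm}

The numbers $T$ and $M$ are powers of two, and Lemma~\ref{lem:merit}(iii) keeps the plain steps in $\dom H$. Thus Algorithm~\ref{alg:main} is well defined. One pass through Steps 1--3 is called a \emph{cycle}.

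\section{Convergence and complexity analysis}\label{sec:conv}

Let $N$ be the largest number of distinct assignments formed during one call of Algorithm~\ref{alg:long}, with $N=1$ if no call is made. Put $\widetilde N:=N\log_2(2N)$. Independently of $\epsilon$,
\[
N\le\max_{x\in\mathcal L}p^{\omega(x)}\le p^p.
\]
In particular, $N=1$ if $p=1$, and $N\le p$ if $m=1$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold. The iterates of Algorithm~\ref{alg:main} satisfy $H(x^{k+1})\prec^\ell H(x^k)$, and the algorithm stops at an $\epsilon$-solution. Its number $K$ of oracle calls satisfies all of the following bounds, with absolute constants.
\begin{enumerate}[(i)]
\item $K=\mathcal O(1+\Delta/\epsilon)$.
\item $K=\mathcal O\big(\widetilde N\big[1+\sqrt{\Delta/\epsilon}+\sqrt{\beta/l}\;\Delta/\epsilon\big]\big)$.
\item If $\beta=0$ and $\mathcal L$ has diameter at most $D$, then $K=\mathcal O\big(\widetilde N\big[1+(lD^2/\epsilon)^{1/4}\big]\big)$.
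\item If $\nu>0$, then $K=\mathcal O\big(\widetilde N\big[1+\sqrt{l/\nu}\,\ln(2+\Delta/\epsilon)\big]\big)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:merit}, a plain step satisfies $\Psi_{x^k}(x^{k+1})\le\Theta_l(x^k)<-\epsilon$. An accepted point differs from its anchor, since otherwise \eqref{eq:test} would give $\Theta_l(x^k)=0$. Hence $\Psi_{x^k}(x^{k+1})<0$ at every step, which proves strict descent. Lemma~\ref{lem:merit}(ii) gives
\begin{equation}\label{eq:budget}
\sum_k|\Psi_{x^k}(x^{k+1})|\le\Delta.
\end{equation}
There are thus at most $\Delta/\epsilon$ plain steps, and the algorithm stops. By Proposition~\ref{prop:cost}, each call in Step 2 costs at most a constant times the number of plain steps just before it. This proves (i).

If $\beta>l/8$, then (ii) follows from (i), and (iii) and (iv) do not apply. So let $\beta\le l/8$, and put $T^*:=\sqrt{l/(8\beta)}\in[1,+\infty]$. If $T\le T^*$, then $\beta\le\lambda_1/2$; here we use that $\nu=0$ whenever $\beta>0$. By Proposition~\ref{prop:key}, no rejection occurs while $T\le T^*$.

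Let $T_i$ be the value of $T$ in cycle $i$. Let $\mathcal A$ be the set of accepting cycles, excluding the last cycle of the run, and put $\Sigma:=\sum_{i\in\mathcal A}T_i$. We claim that
\begin{equation}\label{eq:K}
K=\mathcal O\big(\widetilde N(1+\Sigma)\big).
\end{equation}
An overflow exhibits $M+1$ distinct assignments, so $M\le2N$ throughout. Thus cycle $i$ costs $\mathcal O(\widetilde NT_i)$. An acceptance raises $T$ by $T_i$. A rejection has $T_i\ge2$ and lowers $T$ by $T_i/2$. Consequently $T_i\le1+\Sigma$ in every cycle, and the sum of $T_i$ over rejecting cycles is at most $2\Sigma$. This accounts for the accepting cycles, the rejecting cycles and the last cycle. In the overflow cycles, the values of $M$ are distinct powers of two. Their total cost is therefore also $\mathcal O(\widetilde N(1+\Sigma))$, which proves \eqref{eq:K}.

It remains to bound $\Sigma$. Let $i\in\mathcal A$, with anchor $x$ and accepted point $y$. The algorithm does not stop at $y$, so \eqref{eq:test} gives
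\begin{equation}\label{eq:gain}
\epsilon<\frac{22\lambda_1^2}l\|y-x\|^2\le\frac{44\lambda_1}l|\Psi_x(y)|=\frac{11\exp(-T_i\sqrt{\nu/l})}{T_i^2}|\Psi_x(y)|.
\end{equation}
Together with \eqref{eq:budget}, this yields
\begin{equation}\label{eq:sum}
\sum_{i\in\mathcal A}T_i^2\exp\big(T_i\sqrt{\nu/l}\big)\le\frac{11\Delta}\epsilon.
\end{equation}
After an acceptance with $T_i\le T^*/2$, the parameter $T$ never falls below $2T_i$, because no rejection occurs at $2T_i$. These values $T_i$ are therefore distinct powers of two. Their sum is at most twice the largest, hence at most $2\sqrt{11\Delta/\epsilon}$. Every other $i\in\mathcal A$ satisfies $T_i\le2T_i^2/T^*$. Thus
\[
\Sigma\le2\sqrt{11\Delta/\epsilon}+22\sqrt{8\beta/l}\;\Delta/\epsilon,
\]
and (ii) follows.

If $\beta=0$, all $T_i$ with $i\in\mathcal A$ are distinct, so $\Sigma$ is at most twice the largest of them. In case (iii), the first inequality in \eqref{eq:gain} gives $T_i^4\le2lD^2/\epsilon$. In case (iv), \eqref{eq:sum} gives $T_i\le\sqrt{l/\nu}\,\ln(11\Delta/\epsilon)$. Both claims now follow from \eqref{eq:K}.
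\end{proof}

The tolerance enters Algorithm~\ref{alg:main} only through the stopping test. Hence Theorem~\ref{thm:main} and \eqref{eq:v} give the four rates listed in the introduction.

\begin{remark}
The dependence on $\epsilon$ in those four cases is optimal already for $p=m=1$ and $g^1=0$, where $|\Theta_l|=\|\nabla f^1\|^2/(2l)$. For (i), this is the lower bound of \cite{CDHS}. For the convex cases, consider quadratics in high dimension with spectrum in $[\nu,l]$ and $l/\nu$ large. Deterministic methods need $\Omega(\sqrt{l/\nu}\ln\varrho)$ calls to reduce the gradient norm by a factor $\varrho\ge2$; see \cite{Nem} and the discussion in \cite{LOZ}. This matches (iv) as $\epsilon\to0$. If the initial gradient norm is $2\sqrt{2l\epsilon}$, then $\Delta/\epsilon\le4l/\nu$, and the diameter $D$ of $\mathcal L$ satisfies $lD^2/\epsilon\le32(l/\nu)^2$. So the case $\varrho=2$ matches (iii), and also (ii) for $\beta=0$.
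\end{remark}

\section{Lower bounds and illustrations}\label{sec:lower}

In this section $m=2$ and $C=\R^2_+$. Then $\phi(w)\ge\max\{w_1,w_2\}$, with equality for $w\in-C$.

\subsection{The earlier methods under strong convexity}

The following example makes the iteration behave like alternating projections between two nearly parallel lines.

\begin{theorem}\label{thm:slow}
Fix $l>0$. Consider \cite[Algorithm 2]{RGAV}, or \cite[Algorithm 1]{RGAV} with Armijo parameter $\rho\le1/2$, without the stopping test. There are instances with $n=m=2$, $p=3$, $g^j=0$, $L\le l$ and $\nu=l/2$ that have the following properties.
\begin{enumerate}[(i)]
\item For each integer $q\ge1$, there are a $C^\infty$ instance and $c>0$ such that $\|v_l(x^k)\|\ge c\,(k+1)^{-\frac12-\frac1{2q}}$ for all $k\ge0$.
\item For each integer $K\ge1$, there is a quadratic instance with $\Delta\le l$ such that $\|v_l(x^k)\|\ge1/(22\sqrt K)$ for all $k\le K$.
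\end{enumerate}
\end{theorem}

\begin{proof}
Let $q\ge0$ be an integer. Write $x=(t,y)$, $e(x)=\frac12\|x\|^2$ and $b=b(t)=\theta t^q$, where $\theta>0$. If $q\ge1$, let $\chi$ be smooth, compactly supported and equal to $1$ near $[-1,1]^2$. If $q=0$, let $\chi\equiv1$. Define
\[
f^0=\tfrac{2l}3\,(e,\ e),\qquad f^\pm=\tfrac{2l}3\,\big(e\pm\tfrac18\chi bty,\ \ e+4-2t\mp\chi by\big).
\]
Choose $\theta$ so small that $(q+1)\theta^2\le1/16$ and all Hessians of the components in parentheses have their eigenvalues in $[0.95,1.05]$. For $q=0$, every $\theta\le1/4$ qualifies. Then $L\le\frac23\cdot1.05\sqrt2\,l<l$, and $\nu=l/2$ is admissible. All components are bounded below, so Assumption~\ref{ass} holds.

Let $\Omega:=\{(t,y)\mid0<t\le1,\ 0<|y|\le b(t)t/2\}$ and $x^0:=(1,-\theta/2)\in\Omega$. We claim that, from $x\in\Omega$, both methods move to $x+v_l(x)=(t',y')\in\Omega$, and that
\begin{equation}\label{eq:slow}
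(1-b^2)t\le t'\le t,\qquad\|v_l(x)\|\ge bt/5.
\end{equation}
By symmetry, assume $y<0$. Then $f_1^+<f_1^0<f_1^-$ and $f_2^\pm>f_2^0$ at $x$. The minimal elements are therefore $f^0(x)$ and $f^+(x)$, and $P_x$ is a singleton. The gradients of their components are $\frac{2l}3(x-X)$, where $X$ is one of the points
\[
O=(0,0),\qquad P=\big(\tfrac18(q+1)b|y|,\ -\tfrac18bt\big),\qquad Q=\big(2-qb|y|/t,\ b\big).
\]
Let $\Pi$ be the projection of $x$ onto the triangle $OPQ$, and put $v=\frac23(\Pi-x)$. Then $-lv$ is the shortest vector in the convex hull of these gradients. Thus $v$ solves \eqref{eq:theta} with $\phi$ replaced by the largest component, and each gradient has inner product at most $-l\|v\|^2$ with $v$. Since $\phi$ is at least the largest component, with equality on $-C$, we get $v_l(x)=v$. By \eqref{eq:curv}, the unit step satisfies the Armijo condition for $\rho\le1/2$.

We have $0<P_1\le t/16$ and $31/16\le Q_1\le2$. The line $PQ$ therefore has slope $\kappa\in[b/2,3b/5]$. Its height at $t$ is
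\[
Y=-\tfrac18bt+\kappa(t-P_1)\in[bt/3,\ bt/2].
\]
The point $O$ lies above this line and $x$ lies below it. The foot of the perpendicular from $x$ is $x+\frac{Y-y}{1+\kappa^2}(-\kappa,1)$. Since $Y-y\le bt$, its first coordinate lies in $[(1-b^2)t,t]\subset[P_1,Q_1]$. So this foot is $\Pi$, and
\[
v=\alpha(Y-y)(-\kappa,1),\qquad\alpha:=\frac2{3(1+\kappa^2)}\in\Big[\frac58,\frac23\Big].
\]
This proves \eqref{eq:slow}. Moreover, $y'=(1-\alpha)y+\alpha Y$ lies in $[bt/48,\ bt/3]$, while $b(t')t'\ge(1-b^2)^{q+1}bt\ge\frac{15}{16}bt$. Hence $(t',y')\in\Omega$, and the claim holds.

(i) For $q\ge1$, we have $2qb^2\le1/8$, so $(1-b^2)^{-2q}\le1+4qb^2$. Thus $t_{k+1}^{-2q}\le t_k^{-2q}+4q\theta^2\le t_k^{-2q}+1$, and $t_k\ge(k+1)^{-1/(2q)}$. Now use $\|v_l(x^k)\|\ge\theta t_k^{q+1}/5$.

(ii) Take $q=0$ and $\theta=1/(4\sqrt K)$. For $k\le K$, we have $t_k\ge1-k\theta^2\ge15/16$, so $\|v_l(x^k)\|\ge3/(64\sqrt K)$. The first components of all three functions are nonnegative. Hence $\Delta\le f_1^0(x^0)\le l$.
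\end{proof}

By \eqref{eq:v}, the methods of \cite{RGAV} need $\Omega(l/\epsilon)$ iterations in the worst case over the family in (ii). On the same family $N\le27$, and Algorithm~\ref{alg:main} needs $\mathcal O(\ln(2+l/\epsilon))$ oracle calls, with an absolute constant.

\subsection{Dependence on the number of functions}

Let $\mathcal F_{n_0}$ be the class of functions $\psi:\R^{n_0}\to\R$ with $1$-Lipschitz gradient and $\psi(0)-\inf\psi\le1$.

\begin{theorem}\label{thm:red}
Let $n_0$ and $d$ be positive integers such that $\epsilon:=2^{3-d}\le1/n_0$. To each $\psi\in\mathcal F_{n_0}$ one can associate an instance of \eqref{sop} with
\[
m=2,\qquad p=2n_0d,\qquad l=3,\qquad\nu=\tfrac12,\qquad\Delta\le3,\qquad\operatorname{diam}\mathcal L\le24/\sqrt\epsilon,
\]
for which the following hold. The point $x^0$ and the finite-valued functions $g^j$ do not depend on $\psi$. An oracle call requires one evaluation of $(\psi,\nabla\psi)$. The vector $y$ of the first $n_0$ coordinates of any $\epsilon$-solution satisfies $\|\nabla\psi(y)\|\le2(n_0+11)\sqrt\epsilon$.
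\end{theorem}

\begin{proof}
Put $\tau:=\sqrt\epsilon$, $R:=8/\tau$ and $\delta_i:=2^{-i}R$, so that $\delta_d=\tau$.

\emph{The instance.} The variable is $x=(y,\eta w)$, where $y\in\R^{n_0}$ and $w=(w_{k,i})_{k\in[n_0],\,i\in[d]}$. We write $w_{k,0}:=y_k$. A small constant $\eta>0$ and then a large constant $\Gamma$ will be chosen, depending only on $n_0$ and $d$. Let
\[
F(x):=\tfrac12\psi(y)+\big(\tfrac12+\tfrac\epsilon{16}\big)\|y\|^2+\tfrac12\|\eta w\|^2-\sum_{k,i}\big(\delta_iw_{k,i}+\tfrac12\delta_i^2\big).
\]
As a function of $x$, it is $\frac12$-strongly convex and has a $2$-Lipschitz gradient. Number the pairs $(k,i)$ by distinct integers $\iota(k,i)$. For $j=(k,i,b)$ with $b=\pm1$, set
\[
f^j(x):=F(x)\,(1,1),\qquad g^j(x):=\Gamma\,(w_{k,i}+\delta_i-bw_{k,i-1})_+\,(1,1)+\Gamma\,\iota(k,i)\,(1,-1).
\]
We call the positive part in $g^j$ its \emph{penalty}. Assumption~\ref{ass} holds with $l=3$, and $\nu=1/2$ is admissible. Adding a constant to $\psi$ changes none of $\mathcal L$, $\Delta$ and $\Theta_l$. For the analysis we may thus assume $\psi(0)=0$ and $\psi\ge-1$.

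Define $x^0$ by $y=0$ and $w_{k,i}=|w_{k,i-1}|-\delta_i$. Then $w_{k,1}=-\delta_1$ and $w_{k,i}=\delta_i$ for $i\ge2$. This gives $F(x^0)=\frac12\|\eta w\|^2+\frac12n_0\epsilon\le1$ for small $\eta$.

\emph{An identity.} Fix signs $b_{k,i}$. Omitting the index $k$, define
\[
s_i:=b_iw_{i-1}-\delta_i-w_i,\qquad c_d:=0,\qquad\mu_i:=c_i+\delta_i,\qquad c_{i-1}:=b_i\mu_i.
\]
Downward induction gives $|c_i|\le\delta_i-\delta_d$, so $\tau\le\mu_i\le R$. Direct expansion gives
\[
\mu_is_i+\delta_iw_i+\tfrac12\delta_i^2=\big(c_{i-1}w_{i-1}-\tfrac12c_{i-1}^2\big)-\big(c_iw_i-\tfrac12c_i^2\big).
\]
Sum over $i$ and $k$, and put $c:=(c_{k,0})_{k\in[n_0]}$. For every $x$ we obtain
\begin{equation}\label{eq:id}
F(x)=\tfrac12\psi(y)+\tfrac\epsilon{16}\|y\|^2+\tfrac12\|y-c\|^2+\tfrac12\|\eta w\|^2+\sum\mu s.
\end{equation}
Here and below, sums without indices run over all pairs $(k,i)$.

\emph{The level set.} Let $x\in\mathcal L$, and choose the signs so that $b_{k,i}w_{k,i-1}=|w_{k,i-1}|$. Of the two indices $(k,i,\pm1)$, the index $(k,i,b_{k,i})$ has the smaller penalty at $x$, namely $(s_{k,i})_-$.

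We have $F\ge-c_\eta$ everywhere, for a constant $c_\eta\ge0$ independent of $\psi$. Choose $\Gamma$ so that $\zeta:=(1+c_\eta)/\Gamma\le\tau/(n_0dR)$. For each $(k,i)$, the set $H(x^0)$ contains $F(x^0)(1,1)+\Gamma\iota(k,i)(1,-1)$. This point is dominated by some $h^{(k',i',b')}(x)$, whose penalty we denote by $\pi$. Comparing both components gives
\[
F(x)+\Gamma\pi+\Gamma|\iota(k,i)-\iota(k',i')|\le F(x^0)\le1.
\]
As $\zeta<1$, it follows that $(k',i')=(k,i)$, $s_{k,i}\ge-\zeta$ and $F(x)\le1$. Thus $\sum s_-\le\tau$ and $\sum\mu s_-\le1$. By \eqref{eq:id},
\[
F(x)\ge-\tfrac32,\qquad\tfrac\epsilon{16}\|y\|^2+\tfrac12\|\eta w\|^2+\sum\mu s_+\le4.
\]
Hence $\|y\|\le R$, $\sum s_+\le4/\tau$ and $\operatorname{diam}\mathcal L\le3R$. The two components of any minimal element of $H(x^0)$ have mean $F(x^0)$, and those of any $h^j(x)$ have mean at least $F(x)$. So $\Psi_{x^0}(x)\ge F(x)-F(x^0)$, and $\Delta\le3$.

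From $w_i=|w_{i-1}|-\delta_i-s_i$ and $|w_0|\le R$, induction gives $|w_i|\le\delta_i+\sum_{i'\le i}|s_{i'}|$. Also $w_{i-1}-c_{i-1}=b_i(w_i-c_i+s_i)$. Hence $|w_0-c_0|\le\tau+2\sum_i|s_i|$ for each $k$, and
\begin{equation}\label{eq:yc}
\|y-c\|\le n_0\tau+2\sum|s|.
\end{equation}

\emph{Stationarity.} Suppose also that $|\Theta_l(x)|\le\epsilon$. Put
\[
G:=\tfrac12\nabla\psi(y)+\tfrac\epsilon8y+y-c,\qquad X:=\tfrac16\|G\|^2+\sum\mu s_+.
\]
Keeping the signs fixed, let $x'=(y',\eta w')$ be the point with $y'=y-G/3$ whose slacks are $s'_{k,i}=\min\{s_{k,i},0\}$. Since $\|\nabla\psi(y)\|\le\sqrt2+R$, the preceding estimates bound $w$ and $w'$ by a constant depending only on $n_0$ and $d$. In particular, this constant is independent of $\eta$ and $\Gamma$. For $v:=x'-x$ and small enough $\eta$, \eqref{eq:id} therefore gives
\[
\nabla F(x)^\top v+\tfrac32\|v\|^2=-X+\eta^2w^\top(w'-w)+\tfrac32\eta^2\|w'-w\|^2\le-X+\epsilon.
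\]
Every minimal element of $H(x)$ is attained by an index $(k,i,b_{k,i})$, so some $a\in P_x$ consists of such indices. For these indices $g^j(x')=g^j(x)$. If $X>2\epsilon$, then $\nabla F(x)^\top v<0$, and testing \eqref{eq:theta} with $(a,v)$ gives $\Theta_l(x)<-\epsilon$. This is a contradiction, so $X\le2\epsilon$.

It follows that $\|G\|\le4\tau$ and $\sum s_+\le2\tau$. By \eqref{eq:yc}, $\|y-c\|\le(n_0+6)\tau$. Since $\frac\epsilon8\|y\|\le\tau$, we conclude that $\frac12\|\nabla\psi(y)\|\le(n_0+11)\tau$.
\end{proof}

We combine this reduction with two known lower bounds. Both concern the worst-case number of value and gradient queries needed to find $y$ with $\|\nabla\psi(y)\|\le\tau$. On $\mathcal F_2$, deterministic methods need $\Omega(1/\tau)$ queries, by a theorem of Hollender and Zampetakis \cite[Theorem 3.2]{HZ}; their functions are bounded by $1$ and lie in $\mathcal F_2$ after halving. On $\mathcal F_7$, a recent preprint of Zhou, Liu and Suzuki \cite{ZLS} gives $\Omega(1/\tau^2)$ queries, even for randomized methods. Only part (ii) below uses that preprint.

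\begin{corollary}\label{cor:exp}
Consider any deterministic method that finds $\epsilon$-solutions of the strongly convex instances in Theorem~\ref{thm:red}, and let $d\to\infty$.
\begin{enumerate}[(i)]
\item For $p=4d$, it needs $\Omega(2^{p/8})$ oracle calls in the worst case. Hence no such method satisfies Theorem~\ref{thm:main}(iv) with $2^{o(p)}$ in place of $\widetilde N$.
\item For $p=14d=\mathcal O(\log(1/\epsilon))$, it needs $\Omega(1/\epsilon)$ oracle calls in the worst case. Hence the same conclusion holds for Theorem~\ref{thm:main}(ii) and (iii). Moreover, strong convexity does not improve the order in Theorem~\ref{thm:main}(i) uniformly in $p$.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:red} with $n_0=2$ and $n_0=7$. The cited results give $\Omega(2^{d/2})$ and $\Omega(2^d)$ calls, respectively. On these instances, the bracket in Theorem~\ref{thm:main}(iv) is $\mathcal O(d)$, and the brackets in (ii) and (iii) are $\mathcal O(2^{d/2})$.
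\end{proof}

\section{Conclusion and future scope}\label{sec:end}

We have given a descent method for \eqref{sop} that keeps the complexity bound of \cite{RGAV} in general and attains the optimal orders for convex and strongly convex data (Theorem~\ref{thm:main}). The gain comes from holding the anchor fixed during a long step (Proposition~\ref{prop:key}). The earlier methods do not attain these orders (Theorem~\ref{thm:slow}), and no deterministic descent method attains them with a factor subexponential in $p$ (Corollary~\ref{cor:exp}).

Some questions remain. The best possible factor lies between $2^{\Omega(p)}$ and $2^{\mathcal O(p\log p)}$, and our lower bound for it uses nonsmooth $g^j$. The linear rate requires a known modulus $\nu$, and it would be useful to estimate both $\nu$ and $l$ during the run. Our bounds concern the stationarity measure of \cite{RGAV}; we make no claim about convergence of the iterates themselves. Finally, we have not tested the method numerically, so the size of $N$ on practical problems is still to be examined.

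\end{document}
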